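# A short proof of the convergence rates of regularized $P$-greedy interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized $P$-greedy algorithm builds a sparse kernel approximant by sampling, at each step, where the power function of the regularized kernel is largest. Santin, Wittwar and Haasdonk gave rates of decay for this power function in terms of the number $n$ of points and of the regularization parameter $\lambda$. We give an elementary and self-contained proof of their theorem, for translational invariant positive definite kernels on any bounded subset of $\mathbb R^d$. The power function is of order $n^{-\tau/d+1/2}+\sqrt\lambda$ if the Fourier transform of the kernel is $O((1+\|\omega\|_2^2)^{-\tau})$ with $\tau>d/2$. It is of order $\exp(-cn^{1/(d+1)})+\sqrt\lambda$ for the Gaussian and the inverse multiquadric kernels. The proof bounds kernel determinants by the pigeonhole principle and Taylor's formula, and it accounts for $\lambda$ by the binomial theorem. It needs no sampling inequalities, Lebesgue functions, widths or eigenvalues.

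## 1 Kernels and regularized greedy selection

We study how well a function on a bounded set $\Omega\subset\mathbb R^d$, $d\ge1$, can be recovered from its values at greedily chosen points. We begin with the notation, whose background can be found in [17].

Let $K$ be a positive definite kernel, so that $A_S:=(K(x,y))_{x,y\in S}$ is symmetric and positive semidefinite for every finite set $S$. In the native space $\mathcal H$ of $K$ we have $(K(\cdot,x),K(\cdot,y))_{\mathcal H}=K(x,y)$. The power function of $S$ is
$$
P_S(x):=\operatorname{dist}_{\mathcal H}\big(K(\cdot,x),V(S)\big),\qquad V(S):=\operatorname{span}\{K(\cdot,y):y\in S\}.
$$
For $\lambda\ge0$, the regularized kernel $K_\lambda(x,y):=K(x,y)+\lambda\delta_{xy}$ has kernel matrices $A_S+\lambda I$, and we denote its power function by $Q_S^\lambda$. We write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$.

The regularized $P$-greedy algorithm starts from $X_0:=\emptyset$. With $Q_n^\lambda:=Q^\lambda_{X_n}$, it sets $X_n:=X_{n-1}\cup\{x_n\}$, where $x_n\in\Omega\setminus X_{n-1}$ satisfies
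$$
Q_{n-1}^\lambda(x_n)=\|Q_{n-1}^\lambda\|_\infty. \tag{1}
$$
Santin, Wittwar and Haasdonk [14] use $\|Q_n^\lambda\|_\infty$ to control the uniform error of the regularized interpolant on $X_n$. Their main theorem [14, Section 4.1] assumes that $\Omega$ satisfies a cone condition and that $n$ is large enough. It bounds $\|Q_n^\lambda\|_\infty$ by a multiple of $n^{-\tau/d+1/2}+\sqrt\lambda$ for translational invariant kernels of Sobolev smoothness $\tau>d/2$. For the Gaussian and the inverse multiquadric (IMQ) on Lipschitz domains, the bound is a multiple of $\exp(-cn^{1/(2d)})+\sqrt\lambda$.

The argument of [14] applies the sampling inequalities of [11, 18] to a second power function and to a Lebesgue function, and so obtains the rates for quasi uniform points. These are carried over to the greedy points as in [12], through an extension of the reduced basis estimates of [1]. A streamlined form of such transfers is given in [9].

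The shortest route that we can assemble from the later literature is different. The greedy error is bounded by a root of a determinant, as in Gilles [3, Theorem 2.4]. For $\rho>\lambda$ we have $\det(A_{X_n}+\lambda I)\le\rho^n\det(I+A_{X_n}/\rho)$, and the last determinant is estimated sharply by Janz, Akhavan and Tsybakov [5]. The difficulty then lies in their estimate, which has four steps:

1. a sampling inequality, or a Chebyshev expansion for entire kernels;
2. a splitting of the kernel into a low rank part and a small remainder;
3. a trace bound on the effective dimension;
4. an integration of this bound over $\rho$.

This route also gives the exponent $1/(d+1)$, which appears up to logarithms in [4]. We therefore claim novelty only for the proof, and not for the rates.

We keep the reduction to a determinant and replace these four steps by two observations. In Section 2 we see that $\lambda$ can be removed from the problem by the binomial theorem. In Section 3 we see that every large set contains a point where the power function of the other points is small, so that its determinant can be bounded by deleting one point at a time. The theorem follows in Section 4, for every $n$ and with no regularity of $\Omega$.

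## 2 Power functions and determinants

By Gram–Schmidt orthogonalization, adding a vector to a family multiplies the Gram determinant by the squared distance of the vector from the span of the family. With $\det A_\emptyset:=1$, this reads
$$
\det A_S=P_{S\setminus\{x\}}(x)^2\,\det A_{S\setminus\{x\}}\qquad\text{for every }x\in S. \tag{2}
$$
The identity holds for every positive definite kernel, and in particular for $K_\lambda$.

From now on $K$ is a nonzero translational invariant kernel,
$$
K(x,y)=\Phi(x-y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}\,d\nu(\omega), \tag{3}
$$
where $\nu$ is a finite, symmetric and nonnegative measure. We fix a closed cube $W\supset\Omega$ of diameter $2R>0$, and we define
$$
D_m:=\sup\{\det A_S:\ S\subset W,\ |S|=m\},\qquad m\ge0 .
$$
Since $P_S(x)^2\le K(x,x)$, the identity (2) gives
$$
D_0=1,\qquad D_m\le\Phi(0)\,D_{m-1}\quad(m\ge1). \tag{4}
$$
The numbers $D_m$ involve neither $\lambda$ nor the algorithm, and they are all that we need to estimate.

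**Proposition 1.** *Let $\lambda\ge0$ and $n\ge1$, and let $X_n$ be selected by (1). If $B,t>0$ satisfy*
$$
D_m\le B^{2n}\,t^{2m}\qquad\text{for }0\le m\le n, \tag{5}
$$
*then $\|Q_n^\lambda\|_\infty\le B\sqrt{t^2+\lambda}$.*

*Proof.* The power function does not increase when points are added, so (1) gives $\|Q_n^\lambda\|_\infty\le Q_{j-1}^\lambda(x_j)$ for $1\le j\le n$. Using (2) for $K_\lambda$, we get
$$
\|Q_n^\lambda\|_\infty^{2n}\le\prod_{j=1}^nQ_{j-1}^\lambda(x_j)^2=\det(A_{X_n}+\lambda I). \tag{6}
$$
The determinant is linear in each column, and therefore
$$
\det(A_{X_n}+\lambda I)=\sum_{S\subset X_n}\lambda^{n-|S|}\det A_S\le B^{2n}\sum_{m=0}^n\binom nm\lambda^{n-m}t^{2m}=B^{2n}(t^2+\lambda)^n. \qquad\square
$$

Inequality (6) is the step that we share with [3]. Products of this kind were used earlier for greedy algorithms in [1, 7, 13], and with $\lambda>0$ in [15]. The expansion in principal minors is classical.

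## 3 Estimation of the determinants

In (2) we are free to choose the point $x$. We take it from a cluster of $S$, and we let a linear dependence within the cluster decide which point it is.

**Proposition 2.** *Let $k,\ell\ge1$ be integers. If $m>(k\ell)^d$, then $D_m\le\delta(k,\ell)\,D_{m-1}$, where*
$$
\delta(k,\ell):=4k^{2d}\int_{\mathbb R^d}\min\left\{1,\frac{(R\|\omega\|_2/\ell)^k}{k!}\right\}^2d\nu(\omega).
$$

*Proof.* Let $S\subset W$ have $m$ points, and divide $W$ into $\ell^d$ congruent cubes. By the pigeonhole principle, one of them contains a set $T\subset S$ of $k^d+1$ points. If $z$ is its center, then $\|y-z\|_2\le R/\ell$ for all $y\in T$.

The polynomials of total degree less than $k$ form a space of dimension at most $k^d$. Hence there are real numbers $b_y$, not all zero, such that
$$
\sum_{y\in T}b_y\,p(y)=0\qquad\text{for all real or complex polynomials $p$ with }\deg p<k. \tag{7}
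$$
Dividing by a coefficient of largest modulus, we may assume that $b_x=1$ for some $x\in T$ and that $|b_y|\le1$ for all $y\in T$. In particular $\sum_y|b_y|\le2k^d$.

Let $g(\omega):=\sum_{y\in T}b_y\,e^{i\omega\cdot(y-z)}$, so that $|g(\omega)|\le2k^d$. By (7), the sum does not change if we subtract from each exponential its Taylor polynomial of degree $k-1$. Since $|e^{is}-\sum_{j<k}(is)^j/j!|\le|s|^k/k!$ for real $s$, we also have
$$
|g(\omega)|\le2k^d\,\frac{(R\|\omega\|_2/\ell)^k}{k!}.
$$
From $b_x=1$ and (3) we conclude that
$$
P_{S\setminus\{x\}}(x)^2\le\Big\|\sum_{y\in T}b_yK(\cdot,y)\Big\|_{\mathcal H}^2=\int_{\mathbb R^d}|g(\omega)|^2\,d\nu(\omega)\le\delta(k,\ell).
$$
Now (2) gives $\det A_S\le\delta(k,\ell)\,D_{m-1}$. $\square$

The idea of bounding a kernel determinant by combining the rows of nearby points goes back to Fredholm [2], and it is carried out with univariate Lagrange interpolation in [3, Appendix A]. A pigeonhole argument with two close points, which corresponds to $k=1$, is used for Lipschitz kernels in [6]. The local Taylor expansion of $e^{i\omega\cdot x}$ is used in [8, Appendix C.1] and [16, Appendix D.2] to approximate Matérn features; see also [5, Remark 3].

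What keeps the proof short in every dimension is that $x$ is chosen after the coefficients. They are then bounded by one whatever the geometry of the cluster, so no unisolvency or stability estimate is required.

### 3.1 The case of finitely and infinitely smooth kernels

We consider two classes of kernels of the form (3).

i) There are $C_\Phi>0$ and a real $\tau>d/2$ such that $d\nu(\omega)\le C_\Phi(1+\|\omega\|_2^2)^{-\tau}d\omega$. In this case we set $\alpha:=\tau/d-1/2$.

ii) There is $a>0$ such that $M:=\int e^{2a\|\omega\|_2}\,d\nu(\omega)<\infty$.

The finitely smooth kernels of [14] belong to the first class, because by Fourier inversion $d\nu$ is a multiple of $\hat\Phi(\omega)\,d\omega$.

The Gaussian and the IMQ belong to the second one. For $\Phi(x)=e^{-s\|x\|_2^2}$, $s>0$, the measure $\nu$ is the centered normal distribution with covariance $2sI$. The inequality $e^{2a\|\omega\|_2}\le\prod_j(e^{2a\omega_j}+e^{-2a\omega_j})$ then gives $M\le2^de^{4a^2ds}$. For $\beta,\varepsilon>0$ the IMQ is the mixture of Gaussians
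$$
(1+\varepsilon^2\|x\|_2^2)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty u^{\beta-1}e^{-u}\,e^{-u\varepsilon^2\|x\|_2^2}\,du,
$$
so the same bound shows that $M<\infty$ if $4a^2d\varepsilon^2<1$.

In the first class we fix the degree $k$ and let $\ell$ grow. In the second one we do the opposite.

**Proposition 3.** *For every $n\ge1$, inequality (5) holds with the following values.*

*i) In the first class, with $B=e^\alpha$ and $t=Cn^{-\alpha}$, where $C$ depends only on $K$, $\tau$ and $R$.*

*ii) In the second class, for any $c>0$, with $t=Ce^{-cn^{1/(d+1)}}$, where $B$ and $C$ depend only on $K$, $R$ and $c$.*

*Proof.* i) Let $k:=\lceil\tau\rceil$. We use $d\nu\le C_\Phi\|\omega\|_2^{-2\tau}d\omega$ and substitute $\omega=\ell\xi$ to get
$$
\delta(k,\ell)\le C_*\,\ell^{\,d-2\tau},\qquad C_*:=4k^{2d}C_\Phi\int_{\mathbb R^d}\min\{1,R\|\xi\|_2\}^{2k}\,\|\xi\|_2^{-2\tau}\,d\xi .
$$
The integral is finite because $k\ge\tau>d/2$.

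If $m>k^d$, we apply Proposition 2 with the largest $\ell$ such that $k\ell<m^{1/d}$, which satisfies $2k\ell\ge m^{1/d}$. If $1\le m\le k^d$, we apply (4). In both cases
$$
D_m\le C^2m^{-2\alpha}D_{m-1},\qquad C^2:=(2k)^{2\tau-d}\max\{C_*,\Phi(0)\}.
$$
Since $n^m/m!\le e^n$, it follows that
$$
D_m\le C^{2m}(m!)^{-2\alpha}\le e^{2\alpha n}\,(Cn^{-\alpha})^{2m}.
$$

ii) Fix an integer $\ell\ge2^de^cR/a$. Using $(a\|\omega\|_2)^k/k!\le e^{a\|\omega\|_2}$ and $k\le2^k$, we get for every $k\ge1$
$$
\delta(k,\ell)\le4M\left(\frac{2^dR}{a\ell}\right)^{2k}\le4Me^{-2ck}.
$$
Let $k:=\lfloor n^{1/(d+1)}\rfloor$. For $m>(k\ell)^d$, Proposition 2 gives $D_m\le4Me^{-2ck}D_{m-1}$. For the first $(k\ell)^d$ indices, (4) and $\Phi(0)\le M$ give the same inequality with an extra factor $e^{2ck}$. Since $k^{d+1}\le n$ and $k\ge n^{1/(d+1)}-1$, we obtain
$$
D_m\le e^{2ck(k\ell)^d}\big(4Me^{-2ck}\big)^m\le e^{2c\ell^dn}\Big(2\sqrt M\,e^c\,e^{-cn^{1/(d+1)}}\Big)^{2m}.
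$$
This is the claim with $B:=e^{c\ell^d}$ and $C:=2\sqrt M\,e^c$. $\square$

## 4 Convergence of the $P$-greedy selection

The convergence theorem is now immediate.

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$ be contained in a cube of diameter $2R$, and let $K$ be of the form (3). Let $\lambda\ge0$ and $n\ge1$, and let $X_n$ be selected by (1).*

*i) If $d\nu(\omega)\le C_\Phi(1+\|\omega\|_2^2)^{-\tau}d\omega$ with $\tau>d/2$, then*
$$
\|Q_n^\lambda\|_\infty\le C_1\left(n^{-\tau/d+1/2}+\sqrt\lambda\right),
$$
*where $C_1$ depends only on $K$, $\tau$ and $R$.*

*ii) If $\int e^{2a\|\omega\|_2}d\nu(\omega)<\infty$ for some $a>0$, and in particular if $K$ is the Gaussian or the IMQ, then for every $c>0$*
$$
\|Q_n^\lambda\|_\infty\le C_1'\left(e^{-cn^{1/(d+1)}}+\sqrt\lambda\right)\le C_1'\left(e^{-cn^{1/(2d)}}+\sqrt\lambda\right),
$$
*where $C_1'$ depends only on $K$, $R$ and $c$.*

*Proof.* We insert the values of Proposition 3 in Proposition 1 and use $\sqrt{t^2+\lambda}\le t+\sqrt\lambda$. In both cases the constant is $B\max\{C,1\}$. The last inequality holds because $d+1\le2d$. $\square$

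**Remark 5.** If the supremum in (1) is not attained, one can require instead $Q_{n-1}^\lambda(x_n)\ge\theta\|Q_{n-1}^\lambda\|_\infty$ for a fixed $\theta\in(0,1)$. This multiplies the left hand side of (6) by $\theta^{2n}$, and thus the bounds of Theorem 4 by $1/\theta$. If the points are selected from a subset $\Omega_h\subset\Omega$, the theorem applies with $\Omega_h$ in place of $\Omega$ and with the same constants.

### 4.1 Comparison with the original statement

Theorem 4 requires neither the cone condition, nor the Lipschitz boundary, nor the lower bounds on $\hat\Phi$ and on $n$ that are assumed in [14].

Two details concern the exponential case. First, the exponent is printed in [14] as $n^{-1/2d}$, while its derivation shows that $n^{1/(2d)}$ is meant. Theorem 4 implies both versions. Second, this case is deduced there from a bound of the greedy error by the square root of a width, which by itself turns $\sqrt\lambda$ into $\lambda^{1/4}$. The proof above gives the stated term $\sqrt\lambda$.

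The constants of [14] are expressed through those of the sampling inequalities. The latter are only asserted to exist, and the multiplicative ones may be enlarged at will. Enlarging them makes the prefactors of [14] exceed $C_1$ and $C_1'$, uniformly in $\lambda$, while our $c$ is arbitrary. Hence Theorem 4 also gives the theorem in its printed form.

In the algebraic case, the constant of [14] carries one more piece of information: the greedy points lose at most a factor $2^{1+5\alpha}$ against the bound for well placed points. The same deletion of points recovers this with a smaller factor. Since Theorem 4 does not depend on it, the proof is given in Appendix A.

**Proposition 6.** *Let $K$ be of the form (3), let $\alpha,C_P>0$, and let $j_0\ge1$ be an integer. Assume that for each $j\ge j_0$ there is a set $Y_j\subset\Omega$ of at most $j$ points with $\|P_{Y_j}\|_\infty\le C_Pj^{-\alpha}$. Then, for $\lambda\ge0$, $n\ge1$ and $X_n$ selected by (1),*
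$$
\|Q_n^\lambda\|_\infty\le2(2e)^\alpha L^{2(j_0-1)/n}\left(C_Pn^{-\alpha}+\sqrt\lambda\right),\qquad L:=\max\left\{1,\sqrt{\Phi(0)}\,j_0^\alpha/C_P\right\}.
$$

To compare the constants, we recall the sampling inequality [18] in the form used in [14]. For $\Omega$ bounded with a cone condition and $\hat\Phi(\omega)\sim(1+\|\omega\|_2^2)^{-\tau}$, $\tau\in\mathbb N$, $\tau>d/2$, there are $C_s,h_0>0$ such that
$$
\|f\|_\infty\le C_s\Big(h^{\tau-d/2}\|f\|_{\mathcal H}+\max_{y\in Y}|f(y)|\Big)
$$
for all $f\in\mathcal H$ and all finite $Y\subset\Omega$ with fill distance $h\le h_0$.

We apply it to functions vanishing on quasi uniform sets $Y_j$, whose fill distance is at most $C_{\Omega,\gamma}j^{-1/d}$. This gives the hypothesis of Proposition 6 with $C_P=C_sC_{\Omega,\gamma}^{\tau-d/2}$ and some $j_0$. The constant of [14] is $2^{1+5\alpha}\max\{2C_P,3C_s+1\}$.

If $j_0=1$, our constant is smaller for every $n$. This is the situation covered by the transfer result of [14], which assumes its bound for all indices. If $j_0>1$, our constant is smaller for all $n$ beyond an index that does not depend on $\lambda$.

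## A Proof of Proposition 6

The first step compares Gram determinants with approximation by subspaces. A comparison of this kind is used for $D$-optimal points in [10], and we claim no novelty for it.

*Proof.* Let $\varepsilon_j:=C_Pj^{-\alpha}+\sqrt\lambda$, and denote by $e_x$ the coordinate vectors. The elements $u_x:=(K(\cdot,x),\sqrt\lambda\,e_x)$ of $\mathcal H\times\ell_2(\Omega)$ have inner products $K_\lambda(x,y)$. Thus $Q_S^\lambda(x)$ is the distance of $u_x$ from $\operatorname{span}\{u_y:y\in S\}$.

Let $S\subset\Omega$ have $m\ge2$ points, and set $j:=\lfloor m/2\rfloor$ and $r:=\min_{x\in S}Q^\lambda_{S\setminus\{x\}}(x)$. If $j<j_0$, then $r\le\sqrt{\Phi(0)+\lambda}\le L\varepsilon_j$. We claim that $r\le2\varepsilon_j$ if $j\ge j_0$.

Let $\Pi$ be the orthogonal projection onto $V(Y_j)\times\{0\}$. For $b\in\mathbb R^S$ let $Fb:=\sum_{x\in S}b_xu_x$, and let $E:=F-\Pi F$. By hypothesis $\|Ee_x\|\le\varepsilon_j$ for all $x\in S$, so the Hilbert–Schmidt norm of $E$ satisfies $\|E\|_{HS}^2\le m\varepsilon_j^2$.

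The orthogonal projection $N$ of $\mathbb R^S$ onto $\ker(\Pi F)$ has trace at least $m-j\ge m/2$. By the Cauchy–Schwarz inequality, $\sum_xN_{xx}^2\ge m/4$. The coefficient of $u_x$ in $FNe_x$ is $N_{xx}\ge0$, and therefore
$$
rN_{xx}\le\|FNe_x\|=\|ENe_x\|.
$$
Squaring and summing over $x$ gives $r^2m/4\le\|EN\|_{HS}^2\le m\varepsilon_j^2$, which is the claim.

Since $Q_n^\lambda$ vanishes on $X_n$, it remains to consider $x\in\Omega\setminus X_n$. Let $S:=X_n\cup\{x\}$. We apply (2) for $K_\lambda$ in two ways: in the greedy order, and by repeatedly deleting a point that attains $r$ until one point is left. The bound $L\varepsilon_j$ is needed at most $2(j_0-1)$ times, so
$$
Q_n^\lambda(x)^n\le\left(\frac{\det(A_S+\lambda I)}{\Phi(0)+\lambda}\right)^{1/2}\le L^{2(j_0-1)}\prod_{i=1}^n2\varepsilon_{\lceil i/2\rceil}.
$$
Finally, $\varepsilon_{\lceil i/2\rceil}\le(2n/i)^\alpha\varepsilon_n$ for $1\le i\le n$, and $n^n/n!\le e^n$. The product is thus at most $\big(2(2e)^\alpha\varepsilon_n\big)^n$, and the statement follows by taking $n$-th roots. $\square$
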